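# How much is a lot? Information ceilings for empirical Bayes with symmetric unimodal spike-and-slab priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Bayes is expected to profit from a large number of variables $p$, because each variable carries a draw from the prior. We ask how much information about the prior $n$ samples can hold when $p$ and the design are unrestricted. We consider independent spike-and-slab coefficients and any response that depends on them only through the linear predictor.

If spike and slab are symmetric about zero and unimodal, the Fisher information on the overall log-odds of inclusion is at most $5.36\,n$. This holds for every $p$, design, sparsity level and noise level, including zero noise. For Gaussian scale mixtures the bound is $1.25\,n$, and no constant below 1 is possible. For symmetric priors whose mixture components have entropy deficit at most $D$, it is $(5+2D)n$, and linear growth in $D$ is unavoidable. The bounds hold in matrix form, which yields a minimax lower bound for the coefficients of co-data models.

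## 1 Introduction

In high-dimensional prediction the prior of the regression coefficients is often estimated from the data. Van de Wiel, te Beest and Münch (2017) review such empirical Bayes (EB) methods, and argue that a large number of variables helps to estimate the prior and supports richer priors. As an example, they let the inclusion probabilities of a spike-and-slab prior depend on $s\ll p$ external characteristics of the variables, called co-data. Each step of their algorithm is a binomial regression with $p$ observations, one per variable. They also note that there is little theory on whether EB improves when $p$, rather than $n$, increases.

The $p$ observations in that regression are imputed from only $n$ responses. We therefore ask: *how large can its effective sample size be, for the most favourable $p$, design and noise level?*

Counting observations does not answer this, because one real number can encode arbitrarily many inclusion indicators. Indeed, for some slabs a single sample carries unbounded information. We show that this cannot happen for symmetric unimodal priors, for which the effective sample size is at most a universal constant times $n$. For Gaussian scale mixtures the best constant lies between 1 and $5/4$. In a sparse model, observing the indicators gives about one unit of information per included variable. So, at best, one sample is worth about one included variable.

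Section 2 gives the model and Section 3 discusses earlier theory. Section 4 presents the bounds, and examples that delimit them. Section 5 applies them to co-data. All proofs are in the Appendix.

## 2 Empirical Bayes for spike-and-slab models

Let $X$ be an $n\times p$ matrix with non-zero columns $x_1,\dots,x_p$, and let $\eta=X\beta$. The response $Y$ is drawn from an arbitrary fixed conditional distribution given $\eta$. This covers linear, logistic, Poisson and survival regression, and the noiseless case $Y=\eta$. Independently for $j=1,\dots,p$,

$$
(\beta_j\mid\xi_j=0)\sim F_{0j},\qquad(\beta_j\mid\xi_j=1)\sim F_{1j},\qquad\xi_j\sim\mathrm{Bern}(\nu_j).\tag{1}
$$

**Throughout, $F_{0j}$ and $F_{1j}$ are symmetric about zero**, except in Proposition 4(c). The marginal prior of $\beta_j$ is $\pi_j=(1-\nu_j)F_{0j}+\nu_jF_{1j}$.

The co-data model is $\operatorname{logit}\nu_j=C_j\alpha$, where $C_j$ is the $j$th row of a $p\times s$ matrix $C$. The marginal likelihood of $\alpha$ is a finite mixture over $\xi$, with score $C^T(E[\xi\mid Y]-\nu)$. Hence its Fisher information is

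$$
\mathcal I(\alpha)=C^TM(Y)\,C,\qquad M(Y)=\operatorname{Cov}\bigl(E[\xi\mid Y]\bigr).\tag{2}
$$

By Jensen's inequality, $M(Y)\preceq M(\eta)$ in the positive semi-definite order.

We say that $Y$ has *budget* $N$ if there are weights $w_j\ge0$ such that

$$
M(Y)\preceq\operatorname{diag}(w_1,\dots,w_p),\qquad\sum_{j=1}^pw_j\le N.\tag{3}
$$

Then $\mathcal I(\alpha)\preceq\sum_jw_jC_j^TC_j$, which is the information in a weighted regression on the co-data with total weight at most $N$. In particular, the information on the intercept, the overall log-odds of inclusion, is at most $N$. If $\xi$ were observed, the weights would be $\nu_j(1-\nu_j)$. Definition (3), and the bounds on it below, apply to any $\nu_j\in[0,1]$.

## 3 Earlier theory

Recent theory for EB in linear regression concerns particular regimes and classes of designs. Lee and Deb (2026) study the Fisher information and the efficiency of variational EB for random designs with $p=o(n)$. Fan et al. (2026) show, for a broad class of designs, that the sample complexity of nonparametric estimation of a sub-Gaussian prior is $p^{1-o(1)}$. Van Nee et al. (2021) approximate the elastic net marginal likelihood by the ridge one, using a central limit theorem for $\eta$. Rognon-Vael and Rossell (2025) prove selection consistency for EB with co-data. To our knowledge, no bound of order $n$ on (2) is available that is uniform in the design, the sparsity and the noise.

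The closest general inequality is that of Barnes and Özgür (2021). It bounds Fisher information by twice the mutual information, multiplied by the sub-Gaussian variance factor of the complete-data score. For the intercept this factor is at least $\sum_j\nu_j(1-\nu_j)$, so the bound grows with the expected number of included variables.

Our Proposition 3 removes that factor for symmetric sums. It is an analogue, with the same constant, of thermodynamic uncertainty relations for continuous-time Markov processes (Koyuk and Seifert, 2020; Ptaszyński et al., 2024; Kwon et al., 2024). Relations of this kind can fail in discrete time (Shiraishi, 2017), so we give a direct proof. A bound by the mutual information of $\beta$ and $Y$ still diverges when the noise vanishes, whereas our two theorems need no noise.

The proofs borrow three further ideas: the entropy inequality of Zamir and Feder (1993), the comparison of leverage scores with those of a random subsample (Cohen et al., 2015), and the covariance identity of Efron and Johnstone (1990).

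## 4 Information on the hyper-parameters

### 4.1 Setting 1: unimodal and other symmetric priors

Let $H$ denote differential entropy. A centred density $q$ with finite variance $W$ has *entropy deficit* $\frac12\log(2\pi eW)-H(q)$. A distribution has *roughness at most $D$* if it is a mixture of $\delta_0$ and centred densities with deficit at most $D$. The mixing distribution is unrestricted, so there is no condition on tails or sparsity.

Gaussian scale mixtures have $D=0$. By Khinchin's theorem, every symmetric unimodal distribution is a mixture of $\delta_0$ and centred uniform distributions, so we may take $D=\frac12\log(\pi e/6)<0.18$. Any bounded symmetric density with finite variance has finite roughness, including bimodal slabs.

**Theorem 1.** *In the symmetric model (1), suppose that each $\pi_j$ has roughness at most $D$. Then, for every $p$, $X$ and response model, $Y$ has budget*

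$$N=(5+2D)\,n.$$

*In particular, $Y$ has budget $5.36\,n$ if each $\pi_j$ is unimodal.*

*Proof:* See Section 7.2.

If both spike and slab have roughness at most $D$, the assumption holds for all $\alpha$.

### 4.2 Setting 2: Gaussian scale mixtures

Most spikes and slabs in use are mixtures of $N(0,W)$ over $W\ge0$. Examples are the point mass at zero and the Gaussian, Laplace, elastic net, Student and horseshoe distributions. For these, a different argument gives a nearly optimal constant. Write $W_j$ for the latent variance of $\beta_j$, and $\mathbf W=\operatorname{diag}(W_1,\dots,W_p)$.

**Theorem 2.** *Suppose that all $F_{0j}$ and $F_{1j}$ are Gaussian scale mixtures. Then, for every $p$, $X$ and response model, $Y$ has budget*

$$N=\tfrac54\,n.$$

*If $Y\mid\eta\sim N(\eta,\sigma^2I_n)$ with $\sigma>0$, then (3) holds with*

$$
w_j=\tfrac54\,E h_j,\qquad h_j=W_j\,x_j^T(X\mathbf WX^T+\sigma^2I_n)^{-1}x_j.
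$$

*Proof:* See Section 7.3.

The sum $\sum_jh_j$ is the effective number of degrees of freedom of the ridge regression that knows $\mathbf W$. So the degrees of freedom spent on fitting the response also limit what can be learned about the prior.

### 4.3 Setting 3: additive noise

The following inequality is used to prove Theorem 1. It also gives better constants when the noise is substantial.

**Proposition 3.** *In the symmetric model (1), suppose that the $\beta_j$ have finite variance and $Y=\eta+\varepsilon$. Here $\varepsilon$ is independent of $(\xi,\beta)$ and has a density with finite entropy and finite second moments. Then $Y$ has budget $\frac12\{H(Y)-H(\varepsilon)\}$.*

*Proof:* See Section 7.1.

For $\varepsilon\sim N(0,\sigma^2I_n)$, let $R^2=E\|\eta\|^2/E\|Y\|^2$ be the explained fraction of variance. Since the Gaussian distribution maximizes entropy for a given second moment, $Y$ has budget

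$$
N=\frac n4\log\frac1{1-R^2}.\tag{4}
$$

### 4.4 Sharpness

**Proposition 4.** *Let $Y=\eta$, let the spike be $\delta_0$, and let $\mathcal I$ be the information on a common $\operatorname{logit}\nu$.*

*(a) Take a standard Gaussian slab, $p=n^2$, $p\nu=n-n^{2/3}$, and any design in which every $n$ columns are linearly independent. Then $\mathcal I/n\to1$ as $n\to\infty$.*

*(b) For arbitrarily large $D$ and every $n$, there are a design, a value of $\nu$ and a symmetric slab of roughness at most $D$ with $\mathcal I\ge nD/5$.*

*(c) For the non-centred slab $N(1,1)$, with $n=1$, $X=(1,\dots,1)$ and $\nu=1/2$, we have $\mathcal I\ge p/12$.*

*Proof:* See Section 7.4.

Hence the best constant in Theorem 2 lies in $[1,5/4]$, and Theorem 1 has the right order in both $n$ and $D$. Part (c) shows that no bound in terms of $n$ alone holds once the slab may be centred away from zero.

## 5 Application to co-data models

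### 5.1 The number of co-data sources

All co-data sources draw on the same budget. This limits how many can be estimated by any method, including full Bayes and hybrid approaches.

**Corollary 5.** *Suppose that $Y$ has budget $N$ for every $\alpha$ in a cube $Q\subset\mathbb R^s$ of half-width $r$, and that $\|C_j\|^2\le\kappa s$ for all $j$. Then every estimator satisfies*

$$
\sup_{\alpha\in Q}E_\alpha\|\hat\alpha-\alpha\|^2\ \ge\ \frac{s}{\kappa N+10/r^2}.
$$

*Proof:* See Section 7.5.

When $C^TC=pI_s$, this loss is the average squared error of the $p$ prior log-odds. For $s$ groups of equal size we have $\kappa=1$, and $r=s^{-1/2}$ lets each group's log-odds vary by $\pm1$. For Gaussian scale mixtures the minimax risk is then at least $s/(1.25n+10s)$. So uniform consistency requires $s=o(n)$, however large the groups are.

As a numerical example, take Gaussian linear regression with $n=100$, $R^2=1/2$, and two groups of 10,000 variables with inclusion probabilities 0.05. If $\xi$ were observed, the log odds ratio between the groups would have standard error about 0.065. By (4), however, the budget is $N=25\log2\approx17.3$. If the groups receive shares $N_1$ and $N_2$, the Cramér–Rao variance bound is at least $1/N_1+1/N_2\ge4/N$. This corresponds to a standard error of at least 0.48, for any design and any number of variables.

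### 5.2 Distinguishing two priors

The indicators $\xi_j$ need not be part of the model. They can be introduced to represent any bounded symmetric perturbation of a prior, which gives a nonparametric statement.

**Corollary 6.** *Let $\beta$ and $\beta'$ have independent coordinates with symmetric laws $\pi_j$ and $\pi_j'$ of roughness at most $D$. Suppose that $a\le d\pi_j'/d\pi_j\le b$ for all $j$, where $0<a<b<\infty$. Then, for every $n\times p$ matrix $X$,*

$$
\sup_G\bigl|P(X\beta\in G)-P(X\beta'\in G)\bigr|\ \le\ \tfrac12\sqrt{(5+2D)\,n}\;\log(b/a).
$$

*Proof:* See Section 7.5.

With the coefficients in hand, one can detect relative changes of the prior of order $p^{-1/2}$. Within this class of priors, no regression with $n$ samples detects uniform relative changes of smaller order than $n^{-1/2}$.

## 6 Discussion and extensions

For symmetric unimodal priors, adding variables cannot raise the information on the overall log-odds of inclusion beyond a constant times $n$. The complexity of a co-data model should therefore be judged against $n$, or against the smaller budget (4). Unknown nuisance parameters can only reduce the efficient information. Random designs that are independent of $(\xi,\beta)$ are covered by averaging the weights.

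Our results are upper bounds, and a given design may carry much less information. They concern estimation of the prior, and do not imply that EB predicts poorly. They assume independent coefficients, and cover inclusion probabilities and other bounded symmetric perturbations. We have not determined the exact constant in Theorem 2, nor whether symmetry can be weakened to zero mean.

## 7 Appendix

Fix $c\in\mathbb R^p$ and put $T=\sum_jc_j(\xi_j-\nu_j)$, so that $c^TM(Y)c=E\{E[T\mid Y]^2\}$. None of the weights constructed below depends on $c$.

### 7.1 Proof of Proposition 3

Let $Z_j=x_j\beta_j$. We only use that the $Z_j$ are square-integrable vectors, symmetric given $\xi_j$. Put $V_0=\varepsilon$, $V_j=V_{j-1}+Z_j$, and

$$
u_j(V_j)=E\Bigl[\sum_{l\le j}c_l(\xi_l-\nu_l)\Bigm|V_j\Bigr],\qquad J_j=E\,u_j(V_j)^2,
$$

with bounded versions of the $u_j$. All $H(V_j)$ are finite, and they are non-decreasing in $j$. We show that

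$$
J_j-J_{j-1}\le\tfrac12c_j^2\{H(V_j)-H(V_{j-1})\}.\tag{5}
$$

Summing (5) proves the proposition, with $w_j=\frac12\{H(V_j)-H(V_{j-1})\}$.

Write $\nu=\nu_j$. By independence, $u_j(V_j)$ is the conditional expectation of $u_{j-1}(V_{j-1})+c_j(\xi_j-\nu)$ given $V_j$. Define the residuals

$$
e_i(v,y)=u_{j-1}(v)+c_j(i-\nu)-u_j(y),\qquad i=0,1.
$$

Pythagoras' theorem gives

$$
J_j-J_{j-1}=c_j^2\nu(1-\nu)-\mathcal E,\qquad\mathcal E=E\,e_{\xi_j}(V_{j-1},V_j)^2.\tag{6}
$$

This proves (5) if $\nu\in\{0,1\}$, so assume $0<\nu<1$.

Let $a$ and $b$ be independent, with the laws of $Z_j$ given $\xi_j=1$ and given $\xi_j=0$. Let $f$ be the density of $V_{j-1}$. Put $\tilde v=v+a+b$, $\tilde f(v)=f(\tilde v)$, and

$$
\tau=E\int\frac{(f-\tilde f)^2}{f+\tilde f},
$$

where $0/0=0$.

*The residual.* The four residuals along the cycle $v,\ v+a,\ \tilde v,\ v+b$ satisfy

$$
e_1(v,v+a)-e_0(v,v+b)+e_1(\tilde v,v+b)-e_0(\tilde v,v+a)=2c_j.\tag{7}
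$$

Note that $v+b=\tilde v-a$ and $v+a=\tilde v-b$. By the symmetry of $a$ and $b$ and translation invariance,

$$
\begin{aligned}
2\mathcal E=E\int\Bigl[&f(v)\{\nu e_1(v,v+a)^2+(1-\nu)e_0(v,v+b)^2\}\\
&+\tilde f(v)\{\nu e_1(\tilde v,v+b)^2+(1-\nu)e_0(\tilde v,v+a)^2\}\Bigr]dv.
\end{aligned}
$$

By (7) and Cauchy–Schwarz, the integrand is at least $4c_j^2\nu(1-\nu)f\tilde f/(f+\tilde f)$. Since $4f\tilde f=(f+\tilde f)^2-(f-\tilde f)^2$, we obtain $\mathcal E\ge c_j^2\nu(1-\nu)(1-\tau/2)$. So (6) gives

$$
J_j-J_{j-1}\le\tfrac12c_j^2\,\nu(1-\nu)\,\tau.\tag{8}
$$

*The entropy.* Let $m_t=tf+(1-t)\tilde f$. By symmetry, the density of $V_j$ equals both

$$
E[\nu f(\cdot-a)+(1-\nu)f(\cdot+b)]\quad\text{and}\quad E[\nu f(\cdot+a)+(1-\nu)f(\cdot-b)].
$$

For fixed $(a,b)$, the expressions in brackets are translates of $m_\nu$ and $m_{1-\nu}$. With $\phi(z)=z\log z$, concavity of entropy therefore gives

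$$
2\{H(V_j)-H(V_{j-1})\}\ge E\int\Gamma(\nu),\qquad\Gamma(t)=\phi(f)+\phi(\tilde f)-\phi(m_t)-\phi(m_{1-t}).
$$

Wherever $f+\tilde f>0$, we have $\Gamma(0)=\Gamma(1)=0$ and

$$
-\Gamma''(t)=(f-\tilde f)^2\Bigl(\frac1{m_t}+\frac1{m_{1-t}}\Bigr)\ge\frac{4(f-\tilde f)^2}{f+\tilde f}.
$$

Hence $\Gamma(\nu)\ge2\nu(1-\nu)(f-\tilde f)^2/(f+\tilde f)$, so that $H(V_j)-H(V_{j-1})\ge\nu(1-\nu)\tau$. Together with (8) this proves (5). ∎

### 7.2 Proof of Theorem 1

It suffices to treat $Y=\eta$. We let a random half of the variables act as noise for the other half.

We use the following result of Zamir and Feder (1993). Let $\zeta$ have independent coordinates with finite entropies, and let $\zeta^*$ have independent Gaussian coordinates with the same entropies. Then $H(G\zeta)\ge H(G\zeta^*)$ for every matrix $G$ of full row rank.

Attach to each $\beta_j$ the label $L_j$ of its mixture component, keeping the triples $(\xi_j,\beta_j,L_j)$ independent. Given $L_j$, the coefficient is centred with variance $W_j<\infty$. Either $W_j=0$, or it has a density with entropy deficit at most $D$.

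*Step 1: splitting.* For $A\subseteq\{1,\dots,p\}$, write $B=A^c$, $L_B=(L_j)_{j\in B}$ and $T_A=\sum_{j\in A}c_j(\xi_j-\nu_j)$. Let $\operatorname{av}$ denote the average over all $2^p$ subsets. Then $T=2\operatorname{av}T_A$, and Jensen's inequality gives

$$
c^TM(\eta)c\le4\operatorname{av}E\bigl\{E[T_A\mid\eta,L_B]^2\bigr\}.\tag{9}
$$

Until Step 4, fix $A$ and condition on $L_B$. Put

$$
V=\sum_{j\in B}x_j\beta_j,\qquad\Sigma_B=\sum_{j\in B}W_jx_jx_j^T,
$$

and let $\mathcal R$ be the range of $\Sigma_B$. Entropies and determinants are taken on $\mathcal R$. If $W_j>0$, a Gaussian variable with the same entropy as $\beta_j$ has variance at least $e^{-2D}W_j$. So, when $\mathcal R\ne\{0\}$, the Zamir–Feder inequality yields

$$
H(V)\ge\tfrac12\log\det(2\pi e\Sigma_B)-nD.\tag{10}
$$

*Step 2: revealing the large coefficients.* For $j\in A$, let $a_j=x_j^T\Sigma_B^+x_j$ if $x_j\in\mathcal R$, and $a_j=\infty$ otherwise. Here $\Sigma_B^+$ is the pseudo-inverse, and we set $0\cdot\infty=0$. Call $j$ *large* if $a_j\beta_j^2>4$, and *small* otherwise.

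Let $O_j=(\xi_j,\beta_j)$ if $j$ is large, and let $O_j$ be a fixed dummy symbol if $j$ is small. Put $O=(O_j)_{j\in A}$. By Jensen's inequality and the law of total variance,

$$
\operatorname{Var}E[T_A\mid\eta]\le\operatorname{Var}E[T_A\mid O]+E\operatorname{Var}\bigl(E[T_A\mid\eta,O]\bigm|O\bigr).\tag{11}
$$

The variables $E[\xi_j\mid O_j]$ are independent, lie in $[0,1]$, and are constant on the event that $j$ is small. So the first term in (11) is at most $\sum_{j\in A}c_j^2P(j\text{ large})$.

*Step 3: the small coefficients.* Given $O$, the small pairs $(\xi_j,\beta_j)$ are independent of each other and of $V$. Each $\beta_j$ remains symmetric given $\xi_j$, because being small depends only on $|\beta_j|$. The vectors $x_j\beta_j$ are bounded and lie in $\mathcal R$. Moreover, $\eta$ is a known translate of $V+\sum_{j\text{ small}}x_j\beta_j$.

Apply Proposition 3 on $\mathcal R$, with noise $V$. It bounds the conditional variance in (11) by $\sum_{j\text{ small}}c_j^2w_j'$, with $w_j'\ge0$. Combine (10), the Gaussian upper bound on entropy, and $\log\det(I+G)\le\operatorname{tr}G$ for $G\succeq0$. This gives

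$$
\sum_{j\text{ small}}w_j'\le\frac14\sum_{j\text{ small}}E[a_j\beta_j^2\mid j\text{ small}]+\frac{nD}2.
$$

If $\mathcal R=\{0\}$, the conditional variance vanishes and we take $w_j'=0$.

Average over $O$ and add Step 2. Then (11) is at most $\sum_{j\in A}c_j^2w_j^A$, for non-negative weights with

$$
\sum_{j\in A}w_j^A\le\sum_{j\in A}E\min\bigl(1,\tfrac14a_j\beta_j^2\bigr)+\frac{nD}2.\tag{12}
$$

*Step 4: counting.* For $j\in B$, let $\ell_j(B)=W_jx_j^T\Sigma_B^+x_j$. Then $\sum_{j\in B}\ell_j(B)=\operatorname{rank}\Sigma_B\le n$. For $j\notin B$,

$$
\ell_j(B\cup\{j\})=\frac{a_jW_j}{1+a_jW_j},
$$

where the ratio is 1 if $a_jW_j=\infty$. For $x_j\in\mathcal R$ this is the Sherman–Morrison formula. Otherwise it says that a vector outside the span of the others has leverage one.

Now $\min(1,t/4)\le\frac54\,t/(1+t)$ for $t\ge0$, and the right-hand side is concave. By Jensen's inequality given $L_j$, the $j$th term in (12) is at most $\frac54E\,\ell_j(B\cup\{j\})$. Since all subsets are equally likely, we have, for any values of the labels,

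$$
\operatorname{av}\sum_{j\notin B}\ell_j(B\cup\{j\})=\operatorname{av}\sum_{j\in B}\ell_j(B)\le n.
$$

Set $w_j^A=0$ for $j\notin A$, and $w_j=4\operatorname{av}E\,w_j^A$. Then (9) gives $M(\eta)\preceq\operatorname{diag}(w)$, and

$$
\sum_jw_j\le4\bigl(\tfrac54n+\tfrac12nD\bigr)=(5+2D)n.\qquad∎
$$

### 7.3 Proof of Theorem 2

First let $Y\mid\eta\sim N(\eta,\sigma^2I_n)$ with $\sigma>0$. We construct a random variable that has the same inner product as $T$ with every bounded function of $Y$, and a small second moment.

Given $\mathbf W$, we have $Y\sim N(0,\Sigma)$ with $\Sigma=X\mathbf WX^T+\sigma^2I_n$. Put $h_{jk}=\sqrt{W_jW_k}\,x_j^T\Sigma^{-1}x_k$, so that $h_{jj}=h_j$. The matrix $(h_{jk})$ has eigenvalues in $[0,1)$ and trace at most $n$. Hence, for $j\ne k$,

$$
h_{jk}^2\le h_jh_k,\qquad h_{jk}^2\le(1-h_j)(1-h_k),\qquad\sum_{l\ne j}h_{jl}^2\le h_j(1-h_j).\tag{13}
$$

*Step 1: a covariance identity.* For $g\in L^2(0,1)$, define $\nabla g(u)=g(u)-u^{-1}\int_0^ug$. Then

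$$
\nabla g_1\nabla g_2=g_1g_2-\frac d{du}\Bigl(\frac1u\int_0^ug_1\int_0^ug_2\Bigr).
$$

The expression in parentheses tends to zero as $u\downarrow0$, by Cauchy–Schwarz. So $\int_0^1\nabla g_1\nabla g_2$ is the covariance of $g_1$ and $g_2$ under the uniform law (Efron and Johnstone, 1990). In particular, $\nabla$ and its adjoint $\nabla^*$ are contractions.

Write $W_j=Q_j(U_j)$, with $Q_j$ non-decreasing and the $U_j$ independent and uniform. Let $\nabla_j$ act on the coordinate $U_j$. Put $s_j(U_j)=P(\xi_j=1\mid W_j)$ and $\gamma_j=c_j\nabla s_j(U_j)$, so that $|\gamma_j|\le|c_j|$. For bounded $\varphi$, let $\Phi(U)=E[\varphi(Y)\mid U]$. Since $\xi$ and $Y$ are independent given $\mathbf W$,

$$
E[T\varphi(Y)]=\sum_jc_j\operatorname{Cov}(s_j,\Phi)=\sum_jE[\gamma_j\nabla_j\Phi].\tag{14}
$$

For $0<u<U_j$, replacing $U_j$ by $u$ changes $\Sigma$ to $\Sigma-tW_jx_jx_j^T$ for some $t\in[0,1]$. Let $\Lambda_{j,u}$ be the ratio of the new Gaussian density to the old one, evaluated at $Y$. Put $\Lambda_j=U_j^{-1}\int_0^{U_j}\Lambda_{j,u}\,du$. Then

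$$
E[\Lambda_j\mid U]=1,\qquad\nabla_j\Phi=E[(1-\Lambda_j)\varphi(Y)\mid U].
$$

Split $\gamma_j$ in (14) as $\gamma_jh_j+\gamma_j(1-h_j)$. Use the adjoint for the first part and $\Lambda_j$ for the second. This gives

$$
E[T\varphi(Y)]=E[(S_1+S_2)\varphi(Y)],\tag{15}
$$

where

$$
S_1=\sum_j\nabla_j^*(\gamma_jh_j),\qquad S_2=\sum_j\gamma_j(1-h_j)(1-\Lambda_j).
$$

These are orthogonal, because $S_1$ is a function of $U$ and $E[S_2\mid U]=0$.

*Step 2: the second moment of $S_1$.* The $j$th diagonal term is at most $c_j^2Eh_j^2$. Operators on different coordinates commute. So, as in the Skorokhod isometry, the cross term for $j\ne k$ is

$$
E[\nabla_j^*(\gamma_jh_j)\,\nabla_k^*(\gamma_kh_k)]=E[\gamma_j\gamma_k(\nabla_kh_j)(\nabla_jh_k)].
$$

By Sherman–Morrison, replacing $W_k$ by $(1-t)W_k$ increases $h_j$ by $th_{jk}^2/(1-th_k)$. Hence $|\nabla_kh_j|\le h_{jk}^2/(1-h_k)$. The cross term is therefore at most $|c_jc_k|E[h_{jk}^2\rho_{jk}]$, where

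$$
\rho_{jk}=\frac{h_{jk}^2}{(1-h_j)(1-h_k)}.
$$

Let $o_j=h_j/(1-h_j)$. By (13), $\rho_{jk}\le\min(1,o_jo_k)\le\frac34+\frac14\sqrt{o_jo_k}$. Thus

$$
|c_jc_k|\rho_{jk}\le\tfrac12c_j^2\bigl(\tfrac34+\tfrac14o_j\bigr)+\tfrac12c_k^2\bigl(\tfrac34+\tfrac14o_k\bigr).
$$

Summing, and using the last inequality of (13), we obtain

$$
ES_1^2\le\sum_jc_j^2E\bigl[h_j^2+\bigl(\tfrac34+\tfrac14o_j\bigr)h_j(1-h_j)\bigr]=\sum_jc_j^2E\bigl[\tfrac34h_j+\tfrac12h_j^2\bigr].\tag{16}
$$

*Step 3: the second moment of $S_2$.* Let $q_a$ be the density of $N(0,I-aa^T)$, where $\|a\|<1$. Gaussian integration gives

$$
\int\frac{q_aq_b}{q_0}=\det(I-aa^Tbb^T)^{-1/2}=\{1-(a^Tb)^2\}^{-1/2}.
$$

After standardizing $Y$ by $\Sigma^{-1/2}$, it follows that $E[\Lambda_{j,u}\Lambda_{k,u'}\mid U]=(1-tt'h_{jk}^2)^{-1/2}$ for some $t,t'\in[0,1]$. So, with $\psi(z)=(1-z)^{-1/2}-1$ and for all $j,k$,

$$
0\le E[(1-\Lambda_j)(1-\Lambda_k)\mid U]\le\psi(h_{jk}^2).
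$$

The function $\psi$ is increasing and convex with $\psi(0)=0$, and hence superadditive. By (13), $\sum_k\psi(h_{jk}^2)\le\psi(h_j)$. Also, $(1-h)\psi(h)=\sqrt{1-h}-(1-h)\le h/2$. Bounding each product of two coefficients in $S_2^2$ by the mean of their squares gives

$$
ES_2^2\le\sum_jc_j^2E\bigl[(1-h_j)^2\psi(h_j)\bigr]\le\sum_jc_j^2E\bigl[\tfrac12h_j-\tfrac12h_j^2\bigr].\tag{17}
$$

*Step 4: conclusion.* From (15)–(17) and Cauchy–Schwarz,

$$
\{E[T\varphi(Y)]\}^2\le\Bigl(\tfrac54\sum_jc_j^2Eh_j\Bigr)E\varphi(Y)^2.\tag{18}
$$

Taking $\varphi(Y)=E[T\mid Y]$ proves the statement for Gaussian noise.

As $\sigma\downarrow0$, each $h_j$ increases to a limit, and these limits sum to at most $n$. For bounded continuous $\varphi$, dominated convergence gives (18) with $Y=\eta$ and the limiting $h_j$. Such functions are dense in $L^2$ of the law of $\eta$, so $\eta$ has budget $\frac54n$. Finally, $M(Y)\preceq M(\eta)$ for every response model. ∎

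### 7.4 Proof of Proposition 4

Let $K=\sum_j\xi_j$. For any function $\hat K$ of $\eta$,

$$
\mathcal I=\operatorname{Var}E[K\mid\eta]\ge\operatorname{Var}K-E(K-\hat K)^2.\tag{19}
$$

(a) Given $\xi$, the vector $\eta$ is non-degenerate Gaussian on a subspace of dimension $\min(K,n)$. So, almost surely, the least number of columns whose span contains $\eta$ is $\hat K=\min(K,n)$. Moreover,

$$
E(K-n)_+^2\le n^{-4/3}E(K-EK)^4=O(n^{2/3}).
$$

The claim follows from (19), $\mathcal I\le\operatorname{Var}K$ and $\operatorname{Var}K\sim n$.

(b) Give each sample its own block of $m$ variables, with design entries $1,3,\dots,3^{m-1}$. Take $\nu=1/2$ and the slab $\frac12N(-1,\delta^2)+\frac12N(1,\delta^2)$, where $\delta=3^{-m}/m$. Its entropy deficit is at most $D=\frac12\log(1+\delta^{-2})$, and $D\sim m\log3$.

Each $\eta_i$ is an integer with ternary digits in $\{-1,0,1\}$, plus a conditionally Gaussian error of variance at most $1/(8m^2)$. The non-zero digits mark the included variables. So rounding recovers all indicators of the block, except with probability at most $2e^{-m^2}$. The blocks are independent, and applying (19) to each gives

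$$
\mathcal I\ge n\bigl(m/4-2m^2e^{-m^2}\bigr).
$$

Since $4\log3<5$, this exceeds $nD/5$ for large $m$.

(c) By Cauchy–Schwarz, $\mathcal I\ge\operatorname{Cov}(K,\eta)^2/\operatorname{Var}\eta=(p/4)^2/(3p/4)=p/12$. ∎

### 7.5 Proofs of the corollaries

*Corollary 5.* By (2) and (3), $\operatorname{tr}\mathcal I(\alpha)\le\sum_jw_j\|C_j\|^2\le\kappa sN$ on $Q$. Give the coordinates of $\alpha$, measured from the centre of $Q$, independent densities $r^{-1}\cos^2(\pi t/2r)$ on $[-r,r]$. Each has Fisher information $\pi^2/r^2<10/r^2$.

The model is a finite mixture with smooth positive weights, so the van Trees inequality applies (Gill and Levit, 1995). It states that the Bayes risk for a coordinate is at least the reciprocal of the expected Fisher information plus that of the prior. Thus

$$
E(\hat\alpha_l-\alpha_l)^2\ge\{E\,\mathcal I_{ll}(\alpha)+10/r^2\}^{-1}.
$$

By the inequality between harmonic and arithmetic means, the sum over $l$ is at least $s^2/(\kappa sN+10s/r^2)$. ∎

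*Corollary 6.* Choose even versions $r_j\in[a,b]$ of $d\pi_j'/d\pi_j$. Let $P_t$ be the product of the laws $(1-t)\pi_j+t\pi_j'$, which are symmetric and have roughness at most $D$. The score for $t$ is $\sum_js_{j,t}(\beta_j)$, where

$$
s_{j,t}=\frac{r_j-1}{1+t(r_j-1)}\in[l_t,\,l_t+\omega_t],\qquad l_t=\frac{a-1}{1+t(a-1)},\qquad\omega_t=\frac{b-1}{1+t(b-1)}-l_t.
$$

Given $\beta$, draw independent Bernoulli variables $\xi_j$ with probabilities $\{s_{j,t}(\beta_j)-l_t\}/\omega_t$. Because $s_{j,t}$ is even, $\beta_j$ is symmetric given $\xi_j$. So Theorem 1 applies, and for every Borel set $G$,

$$
\Bigl|\frac d{dt}P_t(\eta\in G)\Bigr|=\omega_t\Bigl|\operatorname{Cov}_t\Bigl(\sum_j\xi_j,\,1_G(\eta)\Bigr)\Bigr|\le\tfrac12\,\omega_t\sqrt{(5+2D)n}.
$$

Integrating, with $\int_0^1\omega_t\,dt=\log(b/a)$, gives the result. ∎
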